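# Local SGD Without an Upper Bound on the Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Khaled, Mishchenko and Richtárik (2019) for local SGD. Earlier proofs treat the average of the nodes as a perturbed run of minibatch SGD and then show that the nodes stay close together. We need neither step. The squared error of the average equals the mean squared error of the nodes *minus* their spread. The textbook SGD inequality bounds the first quantity from above, and the triangle inequality bounds the second from below. Subtracting gives the theorem, with no loss in any constant and for stepsizes up to $1/L$ in place of $1/(4L)$. The same computation covers convex objectives that are not strongly convex.

## 1 Introduction

Suppose that $M$ nodes cooperate to solve

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

and that each of them can draw stochastic gradients of $f$.

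**Minibatch SGD.** If the nodes average their iterates after every step, the gradient variance is divided by $M$. The price is one communication per step.

**Local SGD.** Algorithm 1 saves communication by allowing up to $H$ steps between averagings. The question is how much of the variance reduction survives. We write $x_t^m$ for the iterate of node $m$, and $\hat x_t=\frac1M\sum_m x_t^m$ for the average.

> **Algorithm 1** Local SGD
>
> **Input:** stepsize $\gamma>0$, common starting point $x_0^m=x_0$, and fixed synchronization times $0=t_0<t_1<\cdots$ with $t_{p+1}-t_p\le H$.
>
> For $t=0,1,\dots$:
> 1. Each node $m$ draws a stochastic gradient $g_t^m$ at $x_t^m$ and sets $x_{t+1}^m=x_t^m-\gamma g_t^m$.
> 2. If $t+1$ is a synchronization time, every $x_{t+1}^m$ is replaced by $\hat x_{t+1}$.

## 2 Contributions

Let $f$ be $L$-smooth and $\mu$-strongly convex, and let the gradient variance be at most $\sigma^2$. The main theorem of Khaled, Mishchenko and Richtárik [1, Theorem 1] states that, for $\gamma\le\frac1{4L}$,

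$$\mathbb E\|\hat x_T-x_*\|^2\le(1-\gamma\mu)^T\|x_0-x_*\|^2+\frac{\gamma\sigma^2}{\mu M}+\frac{2L\gamma^2H\sigma^2}{\mu}. \tag{2}$$

Their later paper [2] replaces $H$ by $H-1$.

The proofs of such bounds that we know follow the plan of Stich [7], which builds on perturbed iterate analysis [4]. A first lemma gives a recursion for $\hat x_t$. Since the gradients are not evaluated at $\hat x_t$, this recursion has an error term proportional to the *drift*

$$V_t=\frac1M\sum_{m=1}^M\|x_t^m-\hat x_t\|^2 .$$

A second lemma bounds $\mathbb E V_t$ from above (see Table 1). The simplest versions we know are those of Woodworth et al. [10] and of the expository account [9, Section 6.1]. The plan remains in use in recent work [6].

| Error recursion | Bound on the drift | Source of that bound | Reference |
|---|---|---|---|
| perturbed iterate | upper | bounded gradients | Stich [7] |
| perturbed iterate | upper | co-coercivity of $\nabla f$ | Khaled et al. [1, 2] |
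| perturbed iterate | upper | stepsize $O(1/H)$ | Stich and Karimireddy [8] |
| perturbed iterate | upper | co-coercivity of $\nabla f$ | Woodworth et al. [10], Wang et al. [9] |
| **ordinary SGD on one node** | **lower** | **triangle inequality** | **this work** |

*Table 1: Ingredients in proofs of linear speedup for local SGD.*

We start instead from the identity

$$\|\hat x_t-x_*\|^2=\frac1M\sum_{m=1}^M\|x_t^m-x_*\|^2-V_t . \tag{3}$$

This is the variance decomposition, known in ensemble learning as the ambiguity decomposition [3]. Discarding $V_t$ shows that local SGD obeys the same bound as SGD on one node. That argument is known [10], and Stich [7, Section 2.1] points out that it cannot give a speedup. Our observation is that the discarded term supplies the whole speedup and is easy to bound from below.

To estimate $V_t$ we compare two nodes at a time, as in [9, 10], but with the inequality reversed. We are not aware of an earlier proof of (2) through a lower bound on the drift.

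### 2.1 Setting and Contributions

We work in the setting of [1].

**Assumption 1.** The function $f$ is differentiable and has a minimizer $x_*$. There are constants $L>0$ and $0\le\mu\le L$ such that, for all $x,y$,

$$\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2 .$$

**Assumption 2.** Conditionally on $x_t^1,\dots,x_t^M$, the errors $g_t^m-\nabla f(x_t^m)$ are independent across nodes, have mean zero, and have expected squared norm at most $\sigma^2$.

Independence is left implicit in the assumptions of [1] and is used in the proof of its Lemma 3. Our contributions are as follows.

1. We prove (2) in its sharper form with $H-1$, for every $T$, every synchronization schedule and every $\gamma\le1/L$. The proof uses no perturbed iterate lemma and no upper bound on the drift.
2. We obtain the convex result [1, Theorem 2] from the same inequality.

The rates are those of [1, 2]. What is new is the argument.

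## 3 Convergence Theory

A *round* is an interval of times $[a,b]$ with $a=t_p<b\le t_{p+1}$ for some $p$, so it may stop before the next synchronization. Within a round, $x_a^m$ is read after averaging, while $x_b^m$ and $V_b$ are read before any averaging at time $b$. This convention does not affect $\hat x_b$.

The noise injected at step $t$ is measured by

$$s_t^m=\gamma^2\,\mathbb E\|g_t^m-\nabla f(x_t^m)\|^2,\qquad s_t=\frac1M\sum_{m=1}^M s_t^m\le\gamma^2\sigma^2 .$$

For $\gamma\le1/L$, define

$$\theta=\Big(1-\frac1M\Big)(1-\gamma L)^{2(H-1)}\in[0,1],$$

with $0^0=1$. Since $\prod_i(1-u_i)\ge1-\sum_iu_i$ for $u_i\in[0,1]$, we have

$$1-\theta\le\frac1M+2\gamma L(H-1). \tag{4}$$

The key lemma says that at least a fraction $\theta$ of the noise injected during a round is still present as drift at its end. By (3), averaging removes this part.

**Lemma 1.** Under Assumptions 1 and 2, if $0<\gamma\le1/L$, then every round $[a,b]$ satisfies

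$$\mathbb E V_b\ge\theta\sum_{t=a}^{b-1}s_t . \tag{5}$$

As a result, local SGD obeys the usual SGD bound with $\sigma^2$ replaced by $(1-\theta)\sigma^2$.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\mu>0$, and let $0<\gamma\le1/L$. For every $T\ge0$,

$$\begin{aligned}\mathbb E\|\hat x_T-x_*\|^2&\le(1-\gamma\mu)^T\|x_0-x_*\|^2+(1-\theta)\frac{\gamma\sigma^2}{\mu}\\&\le(1-\gamma\mu)^T\|x_0-x_*\|^2+\frac{\gamma\sigma^2}{\mu M}+\frac{2L\gamma^2(H-1)\sigma^2}{\mu}.\end{aligned} \tag{6}$$

This contains (2). The pseudocode in [1] labels a synchronization by the step preceding it, so its first round can be read as having $H+1$ steps. On that reading, (6) with $H+1$ in place of $H$ is exactly (2).

**Corollary 1.** Put $\kappa=L/\mu$, and let $T\ge2$ satisfy $T\ge2\kappa\log T$. The stepsize $\gamma=\frac{2\log T}{\mu T}$ is at most $1/L$ and gives $(1-\gamma\mu)^T\le T^{-2}$. Hence

$$\mathbb E\|\hat x_T-x_*\|^2\le\frac{\|x_0-x_*\|^2}{T^2}+\frac{2\sigma^2\log T}{\mu^2MT}+\frac{8\kappa\sigma^2(H-1)\log^2T}{\mu^2T^2}.$$

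Averaging every $H=\lceil T/(\kappa M)\rceil$ steps therefore keeps the minibatch rate up to logarithms, with at most $\lceil\kappa M\rceil$ communications.

**Remark.** The proof of Theorem 1 uses only that $\nabla f$ is $L$-Lipschitz and that

$$\langle\nabla f(x),x-x_*\rangle\ge f(x)-f(x_*)+\tfrac\mu2\|x-x_*\|^2\quad\text{for all }x.$$

It therefore applies unchanged to the quasi-convex functions of [8]. These need not be convex, so their gradients need not have the co-coercivity on which the drift bounds of [1, 2, 9, 10] rest.

We now turn to the case $\mu=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\mu=0$, and let $0<\gamma\le\frac1{2L}$. For $T\ge1$, the point $\bar x_T=\frac1T\sum_{t=0}^{T-1}\hat x_t$ satisfies

$$\mathbb E f(\bar x_T)-f(x_*)\le\frac{\|x_0-x_*\|^2}{\gamma T}+\frac{\gamma\sigma^2}{M}+2\gamma^2L\sigma^2(H-1). \tag{7}$$

For the point $\frac1T\sum_{t=1}^{T}\hat x_t$, the same bound holds with the last two terms doubled.

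Both averages appear in [1], and in either case we recover its Theorem 2. The last term of that theorem is misprinted with $L^2$: its proof, and the restatement in [2], have $L$.

**Corollary 2.** For $T\ge M$ and $\gamma=\frac{\sqrt M}{2L\sqrt T}$, inequality (7) reads

$$\mathbb E f(\bar x_T)-f(x_*)\le\frac{2L\|x_0-x_*\|^2}{\sqrt{MT}}+\frac{\sigma^2}{2L\sqrt{MT}}+\frac{\sigma^2M(H-1)}{2LT}.$$

The rate is thus $O(1/\sqrt{MT})$ whenever $H-1=O(T^{1/2}M^{-3/2})$.

# Supplementary Material

## A Basic Facts and Notation

The facts in this section are standard (see [5, Section 2.1] for those about $f$). We include their proofs so that nothing rests on a citation. Put $\rho=1-\gamma\mu$ and $c=2\gamma(1-\gamma L)$. For $0<\gamma\le1/L$ we have $0\le\rho\le1$ and $c\ge0$.

**Variance.** Expanding the square gives $\frac1M\sum_m\|x_t^m-z\|^2=\|\hat x_t-z\|^2+V_t$ for every $z$. The choice $z=x_*$ is (3). Choosing $z=x_t^n$ and averaging over $n$ gives

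$$V_t=\frac1{M^2}\sum_{m<n}\|x_t^m-x_t^n\|^2 . \tag{8}$$

**Smoothness.** Assumption 1 gives $f(x_*)\le f\big(x-\frac1L\nabla f(x)\big)\le f(x)-\frac1{2L}\|\nabla f(x)\|^2$, so

$$\|\nabla f(x)\|^2\le2L\,(f(x)-f(x_*)). \tag{9}$$

It also gives smoothness in its usual form,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{10}$$

Indeed, $h=f-\langle\nabla f(y),\cdot\,\rangle$ satisfies Assumption 1 with minimizer $y$, so (9) yields $\|\nabla h(x)\|^2\le2L(h(x)-h(y))\le L^2\|x-y\|^2$.

**One gradient step.** By Assumption 1, $\langle\nabla f(x),x-x_*\rangle\ge f(x)-f(x_*)+\frac\mu2\|x-x_*\|^2$. Expanding the square and using this together with (9), we get

$$\|x-\gamma\nabla f(x)-x_*\|^2\le\rho\|x-x_*\|^2-c\,(f(x)-f(x_*)). \tag{11}$$

By (10), Assumption 2 and induction on $t$, all iterates have finite second moments.

## B Proof of Lemma 1

*Proof.* Let $a\le t<b$ and $m\ne n$. The gradient errors of the two nodes are conditionally centered and independent, so

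$$\begin{aligned}\mathbb E\|x_{t+1}^m-x_{t+1}^n\|^2&=\mathbb E\big\|x_t^m-x_t^n-\gamma\big(\nabla f(x_t^m)-\nabla f(x_t^n)\big)\big\|^2+s_t^m+s_t^n\\&\ge(1-\gamma L)^2\,\mathbb E\|x_t^m-x_t^n\|^2+s_t^m+s_t^n,\end{aligned}$$

where the second line follows from the triangle inequality and (10). Sum over $m<n$ and divide by $M^2$. Each node lies in $M-1$ pairs, so (8) gives

$$\mathbb E V_{t+1}\ge(1-\gamma L)^2\,\mathbb E V_t+\Big(1-\frac1M\Big)s_t .$$

Unroll this from $V_a=0$. Each $s_t$ is multiplied by $(1-\gamma L)^2$ exactly $b-1-t\le H-1$ times, which proves (5). ∎

## C One More Lemma

Let $\delta_t=\frac1M\sum_m\mathbb E f(x_t^m)-f(x_*)\ge0$, where $x_t^m$ is the point at which $g_t^m$ is drawn.

**Lemma 2.** Under the hypotheses of Lemma 1, for every $T\ge0$,

$$\mathbb E\|\hat x_T-x_*\|^2\le\rho^T\|x_0-x_*\|^2+\sum_{t=0}^{T-1}\rho^{T-1-t}\big((1-\theta)\gamma^2\sigma^2-c\,\delta_t\big). \tag{12}$$

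*Proof.* During a round $[a,b]$, each node runs ordinary SGD from $\hat x_a$. By Assumption 2 and (11), for $a\le t<b$,

$$\mathbb E\|x_{t+1}^m-x_*\|^2\le\rho\,\mathbb E\|x_t^m-x_*\|^2+s_t^m-c\,\big(\mathbb E f(x_t^m)-f(x_*)\big).$$

Unroll this, average over $m$, and rewrite the left side using (3):

$$\mathbb E\|\hat x_b-x_*\|^2+\mathbb E V_b\le\rho^{b-a}\,\mathbb E\|\hat x_a-x_*\|^2+\sum_{t=a}^{b-1}\rho^{b-1-t}(s_t-c\,\delta_t).$$

Since $0\le\rho\le1$, Lemma 1 gives $\mathbb E V_b\ge\theta\sum_{t=a}^{b-1}\rho^{b-1-t}s_t$. Subtracting,

$$\mathbb E\|\hat x_b-x_*\|^2\le\rho^{b-a}\,\mathbb E\|\hat x_a-x_*\|^2+\sum_{t=a}^{b-1}\rho^{b-1-t}\big((1-\theta)s_t-c\,\delta_t\big).$$

Now use $s_t\le\gamma^2\sigma^2$. Because we do so only after the subtraction, no lower bound on the noise is needed. Finally, cut $[0,T]$ into rounds at the synchronization times and chain the resulting inequalities to obtain (12). ∎

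## D Proof of Theorem 1

*Proof.* In (12), drop the terms $-c\,\delta_t\le0$ and use $\sum_{k\ge0}\rho^k=\frac1{\gamma\mu}$. This is the first inequality in (6). The second follows from (4). ∎

## E Proof of Theorem 2

*Proof.* Here $\rho=1$ and $c\ge\gamma$. The left side of (12) is nonnegative, so

$$\sum_{t=0}^{T-1}\delta_t\le\frac{\|x_0-x_*\|^2}{\gamma}+T(1-\theta)\gamma\sigma^2 . \tag{13}$$

By convexity, $\mathbb E f(\bar x_T)-f(x_*)\le\frac1T\sum_{t=0}^{T-1}\delta_t$, and (7) follows from (13) and (4). For the average over $t=1,\dots,T$, apply (13) with $T+1$ in place of $T$, drop $\delta_0\ge0$, and use $T+1\le2T$. ∎
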